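# One Linear Gain and One Quadratic Trigger Approach the Minimum Fuel of Linearized Spacecraft Rendezvous

Claude

*Autonomous unpublished manuscript*

## Abstract

Del Carro, Portilla, Seuret and Vazquez control the sampled Hill–Clohessy–Wiltshire (HCW) equations with one linear gain, switched on and off by one quadratic form of the state. Their design by linear matrix inequalities (LMIs) is local and carries no fuel guarantee. We show that the same controller structure can come arbitrarily close to the minimum fuel.

Assume that the sampling and orbital periods are incommensurate. For every bounded set of initial states and every $\varepsilon>0$, we construct a law of this structure, explicit up to two small parameters, that is exponentially stabilizing on the set under input saturation. Without disturbances, its fuel is at most $1+\varepsilon$ times the infimum over all maneuver plans of unrestricted duration, plus $\varepsilon$ times the initial along-track offset in velocity units. It also fires at no more than a fraction $\varepsilon$ of the instants in every window of a fixed length. Convergence is slow, as it must be under such a fuel bound.

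We also prove that the LMI design cannot approach the minimum when its gain does not feed the out-of-plane states to the in-plane thrusters.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ v$ | relative position and velocity |
| $u,\ \bar u$ | velocity impulse and its bound on each axis |
| $n,\ T$ | mean motion and sampling period |
| $\theta=nT$ | orbital angle between two samples |
| $J,\ J_\star$ | fuel consumed and minimum fuel |

## 1 Introduction

Propellant and thruster activations are both scarce during proximity operations, and so is onboard computation. It is therefore useful to know how much efficiency is lost by using a very simple feedback law.

For the HCW model [2], the open-loop problem is well understood. Gaias and D'Amico [3] and Chernick and D'Amico [4] give fuel lower bounds and closed-form impulsive maneuvers. Koenig and D'Amico [5] compute optimal impulses for general linear systems. Agrachev and Kazandjian [6] study $L^1$-optimal stabilization over finite and infinite horizons, and Inci and Boyacioglu [7] describe the switching structure of bounded-thrust optima.

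In feedback design, it is an established idea to concentrate thrust where it is effective. This is done with phase-dependent gains in [8, 9] and with an effectivity threshold in [10]. The hybrid rendezvous controllers of [11, 12] schedule impulses with timers.

The structure proposed by Del Carro et al. [1] is simpler. It applies the impulse $Kx$ when $x^\top Mx$ is negative and coasts when it is positive. It has no memory or clock, and all three axes share the trigger. The matrices come from LMIs that certify local stability. In the simulations of [1], the law fires at 48% to 71% of the instants and uses about as much fuel as a quadratic-cost predictive controller. The separate treatment of fuel and firings is left there to future work.

In this work, we show that the structure of [1] forces neither a positive fuel penalty nor a positive firing fraction. Theorem 1 makes both arbitrarily small with a single pair $(K,M)$. These guarantees concern the undisturbed linear model with incommensurate sampling, any prescribed bounded set of initial states, and unrestricted maneuver time. To our knowledge, no earlier result shows that a memoryless law with one gain and one quadratic trigger can approach the open-loop optimum.

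Two lower bounds complement the construction. Proposition 1 shows that every stabilizing quadratic trigger contains a whole free orbit in its firing region. Theorem 2 shows that the LMIs of [1] keep the worst-case fuel ratio away from one when the in-plane thrusters do not respond to out-of-plane states.

Section 2 states the problem and Section 3 defines the law. Section 4 contains the main result and the lower bounds. Section 5 evaluates the guarantee on the test cases of [1], and Section 6 concludes.

**Notations:** The imaginary unit is $i$, and $\omega=\exp(i\theta)$. We write $|u|_1$ for the sum of the absolute values of the entries of $u$, and $t_+=\max\{t,0\}$. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $\ast$ stands for a block fixed by symmetry.

## 2 Problem statement

### 2.1 Sampled HCW model with saturated impulses

Let $x=[r_x,r_y,r_z,v_x,v_y,v_z]^\top$, where the axes are radial, along-track and normal to the orbit. Free motion obeys
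$$
\ddot r_x=2n\dot r_y+3n^2r_x,\qquad \ddot r_y=-2n\dot r_x,\qquad \ddot r_z=-n^2r_z .
$$
At each sampling instant, the impulse $\mathrm{sat}(u)$ is added to the velocity, with each component clipped to $[-\bar u,\bar u]$. As in [1], this gives
$$
x^+=Ax+B\,\mathrm{sat}(u)+B_ww,\qquad w^\top w\le\lambda . \tag{1}
$$
The disturbance $w$ is zero unless stated otherwise.

We use the coordinates
$$
a=v_y+2nr_x,\qquad b=nr_y,\qquad e=c+is,\qquad z=v_z+i\zeta,
$$
where
$$
c=v_y+\tfrac32nr_x,\qquad s=\tfrac12v_x,\qquad \zeta=nr_z,
$$
and the norm $\|x\|=|a|+|b|+|e|+|z|$. An applied impulse $u$ acts by
$$
(a,b,e,z)\mapsto\big(a+u_y,\ b,\ e+u_y+\tfrac i2u_x,\ z+u_z\big). \tag{2}
$$
In free motion, $\dot a=0$, $\dot e=ine$, $\dot z=inz$ and $\dot b=n(4c-3a)$. Coasting for $m$ periods therefore acts by
$$
(a,b,e,z)\mapsto\big(a,\ b-3m\theta a+4\,\mathrm{Im}(\omega^me-e),\ \omega^me,\ \omega^mz\big). \tag{3}
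$$

**Assumption 1.** The number $\theta/\pi$ is irrational.

### 2.2 Formulation of the fuel problem

We consider the laws of [1]:
$$
u=\sigma Kx,\qquad \sigma=\begin{cases}0,& x^\top Mx\ge0,\\ 1,& x^\top Mx\le0.\end{cases} \tag{4}
$$
Either value is allowed when $x^\top Mx=0$, and the word *solution* covers every such choice. An instant with $\sigma=1$ is a *firing*.

The fuel of a solution is
$$
J=\sum_{k\ge0}|\mathrm{sat}(u(k))|_1 .
$$
We set $J=+\infty$ if the solution does not converge to the origin. The benchmark is
$$
J_\star(x)=\max\{|a|,|e|\}+|z| . \tag{5}
$$
By (2) and (3), $J_\star$ is constant while coasting, and an impulse $u$ changes it by at most $|u|_1$. Hence every control sequence satisfies $J\ge J_\star(x(0))$. This is the classical lower bound [3, 4]. Under Assumption 1 it is the infimum over all control sequences, as Theorem 1 shows in particular.

## 3 State-dependent switching law

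Take $\delta,\kappa\in(0,1)$ and put
$$
\eta=\delta\kappa,\qquad \alpha=a-\kappa b,\qquad p=\alpha+c=2v_y+\tfrac72nr_x-\kappa nr_y .
$$
We define $K$ and $M$ by
$$
Kx=\big[-2s,\ -\tfrac12p,\ -\kappa v_z\big]^\top, \tag{6}
$$
$$
x^\top Mx=(s+\eta\zeta)^2-\delta^2\big(p^2+\eta^2v_z^2\big). \tag{7}
$$

**Remark 1.** While the in-plane motion dominates, the law fires near the apsides $s=0$, where (6) produces the classical Hohmann burns. These firings are badly timed for the out-of-plane motion, but the small gain $\kappa$ makes them cheap. Once the in-plane oscillation has died out, the same trigger fires near the nodes $\zeta=0$. The term $\kappa b$ removes the along-track offset by a slow drift.

For compactness arguments we use the coordinates
$$
\xi=(\alpha,d,e,y),\qquad d=\kappa a,\qquad y=\eta z .
$$
The map $x\mapsto\xi$ is invertible. One coasting period and one unsaturated impulse act, respectively, by
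$$
\xi\mapsto\big(\alpha+3\theta d-4\kappa\,\mathrm{Im}(\omega e-e),\ d,\ \omega e,\ \omega y\big), \tag{8}
$$
$$
\xi\mapsto\big(\alpha-\tfrac12p,\ d-\tfrac12\kappa p,\ c-\tfrac12p,\ y-\kappa\,\mathrm{Re}\,y\big). \tag{9}
$$
The trigger becomes
$$
q(\xi)=\big(\mathrm{Im}(e+y)\big)^2-\delta^2\big(p^2+(\mathrm{Re}\,y)^2\big). \tag{10}
$$
These formulas are continuous in $(\delta,\kappa)$ and remain meaningful when either parameter vanishes.

## 4 Event-triggered control design

### 4.1 Preliminary lemmas

Assumption 1 holds throughout this subsection. The first lemma shows that the trigger cannot stall, and the second that it cannot fire often.

**Lemma 1.** For every $\delta\in(0,1)$ there are an integer $L$ and $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$, every nonzero free trajectory has $x^\top Mx<0$ at one of the instants $0,\dots,L-1$.

*Proof.* First set $\kappa=0$ in (8). We claim that every $\xi\ne0$ reaches the set $\{q<0\}$.

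If $d\neq0$, then $|p|$ tends to infinity while $e$ and $y$ stay bounded, so the claim holds.

If $d=0$, the trajectory is dense in the circle obtained by rotating $(e,y)$ with $\alpha$ fixed. Suppose that $q\ge0$ on this circle. There are two opposite points at which $e+y$ is real. At both of them, (10) forces $\alpha+\mathrm{Re}\,e=0$ and $\mathrm{Re}\,y=0$. Hence $\alpha=0$ and $e+y=0$. But then $e+y$ is real at every point of the circle, so $\mathrm{Re}\,e=\mathrm{Re}\,y=0$ everywhere and $\xi=0$. Thus $q<0$ on an open arc, and the trajectory meets that arc.

The condition $q<0$ at a given instant is open in $(\xi,\kappa)$ and invariant under scaling of $\xi$. A finite cover of the unit sphere gives $L$ and $\kappa_0$. $\square$

**Lemma 2.** For every integer $m\ge1$ there is $\delta_0>0$ with the following property. If $\delta,\kappa\le\delta_0$, any $m^3$ consecutive instants of a solution of the unsaturated closed loop contain at most $6m^2$ nonzero impulses.

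*Proof.* Otherwise there are counterexamples with $(\delta,\kappa)\to(0,0)$. After shifting time and passing to a subsequence, they have the same firing instants $k_0<\dots<k_r$ in the window, with $r+1>6m^2$.

The state just after the impulse at $k_0$ is nonzero, because a later impulse is nonzero. Scale it to a unit vector $\xi$ and pass to a convergent subsequence. We obtain a trajectory of (8)–(9) with $\delta=\kappa=0$ that starts from a unit vector. By (10), it satisfies $\mathrm{Im}(e+y)=0$ just before the impulses at $k_1,\dots,k_r$.

Along this trajectory, $d$ is constant and $y$ rotates freely. Let $y_j$ be its value at $k_j$. Just after that impulse, $e$ equals a real number $c_j$ and $\alpha=-c_j$. With $\phi_j=(k_{j+1}-k_j)\theta$, the trigger and the dynamics give
$$
c_j\sin\phi_j=-\mathrm{Im}\,y_{j+1},\qquad c_{j+1}=\tfrac12(1+\cos\phi_j)c_j-\tfrac32\phi_jd \qquad(0\le j<r).
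$$
Assumption 1 ensures that $\sin\phi_j\ne0$. Eliminating $c_j$ and $c_{j+1}$ yields
$$
\mathrm{Re}\,y_{j+1}+\Big(\cot\phi_{j+1}-\tfrac12\cot\tfrac{\phi_j}{2}\Big)\mathrm{Im}\,y_{j+1}=\tfrac32\phi_jd\qquad(0\le j\le r-2). \tag{11}
$$

If $y_0=0$, these relations give $c_0=d=0$, contrary to the normalization. So the $y_j$ are distinct points of a circle. Each ordered pair of consecutive gaps $(k_{j+1}-k_j,\ k_{j+2}-k_{j+1})$ determines through (11) a straight line containing $y_{j+1}$. A line meets a circle at most twice, so each ordered pair occurs at most twice.

At most $2m^2$ indices $j$ therefore have both gaps at most $m$. Fewer than $m^2$ gaps exceed $m$, and each belongs to at most two pairs. Hence $r-1\le4m^2$, which contradicts $r+1>6m^2$. $\square$

### 4.2 Main result

**Theorem 1.** Let Assumption 1 hold, and let $\bar u>0$, $R>0$ and $\varepsilon\in(0,1)$ be given. Choose $\delta>0$ sufficiently small, and then $\kappa>0$ sufficiently small. Then all solutions of (1), (4), (6), (7) with $\|x(0)\|\le R$ have the following properties.

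**C1)** When $w=0$, we have $\|x(k)\|\le C_0\rho^k\|x(0)\|$, where $C_0>0$ and $\rho\in(0,1)$ do not depend on the solution.

**C2)** When $w=0$,
$$
J_\star(x(0))\ \le\ J\ \le\ (1+\varepsilon)\,J_\star(x(0))+\varepsilon\,n|r_y(0)| .
$$

**C3)** When $w=0$, any $N$ consecutive instants contain at most $\varepsilon N$ nonzero impulses. The integer $N$ depends only on $\varepsilon$ and $R/\bar u$.

**C4)** There are $\lambda_0,C_1>0$ such that $w^\top w\le\lambda\le\lambda_0$ implies $\limsup_k\|x(k)\|\le C_1\sqrt\lambda$.

*Proof.* Put
$$
g_0=\min\{1,\bar u/(2R)\},\qquad m=\lceil12/\varepsilon\rceil .
$$
Take $\delta_0$ from Lemma 2, fix $\delta\le\min\{\delta_0,\varepsilon g_0/20\}$, and take $L,\kappa_0$ from Lemma 1. We require $\kappa\le\min\{\delta_0,\kappa_0,g_0,1/(3L\theta)\}$, and we will decrease $\kappa$ finitely many more times. The letter $C$ denotes constants that may depend on $\theta,\delta,g_0$, but not on $\kappa$ or on the solution.

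As is usual, we represent saturation by a variable gain [13]. In Steps 1–3 we study the *auxiliary system*, which has trigger (7) and applies
$$
u=\big[-2s,\ -\tfrac12gp,\ -\kappa v_z\big]^\top
$$
with an arbitrary $g\in[g_0,1]$ at each firing. Its initial state $x_0=(a_0,b_0,e_0,z_0)$ is arbitrary. If a solution reaches the origin, we count all later instants as firings.

Number the firings $j=1,2,\dots$ By Lemma 1, the first occurs before instant $L$, and the angle $\phi_j$ between firings $j$ and $j+1$ belongs to $\{\theta,2\theta,\dots,L\theta\}$. Let $V=\max\{|\alpha|,|e|\}$, and use the following notation at firing $j$:

- $p_j$, $s_j$, $z_j=v_j+i\zeta_j$ and $V_j^-$ are values just before the impulse.
- $\alpha_j$, $c_j$ and $V_j$ are values just after it.
- $b_j$ is the value of $b$, which the impulse does not change, and $\Delta_j=b_{j+1}-b_j$.
- $\tau_j=g_j|p_j|/2$ is the along-track fuel.

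<u>*Step 1:* In-plane motion.</u> We have
$$
\max\{|\alpha|,|c|\}=\tfrac12\big(|\alpha+c|+|\alpha-c|\big).
$$
An impulse multiplies $\alpha+c$ by $1-g_j$, preserves $\alpha-c$, and sets $s$ to zero. Coasting preserves $|e|$ and changes $\alpha$ by $-\kappa\Delta_j$. Hence
$$
V_j+\tau_j\le V_j^-,\qquad V_{j+1}^-\le V_j+\kappa|\Delta_j| . \tag{12}
$$

Next, $\alpha_j+c_j=(1-g_j)p_j$ and $p_{j+1}=\alpha_j-\kappa\Delta_j+c_j\cos\phi_j$. Subtracting gives
$$
(1-\cos\phi_j)c_j=(1-g_j)p_j-p_{j+1}-\kappa\Delta_j .
$$
By Assumption 1, $1-\cos\phi_j$ is bounded below by a positive constant. Since $V_j\le|c_j|+|p_j|$ and $|p_j|\le2\tau_j/g_0$, we obtain
$$
V_j\le C\big(\tau_j+\tau_{j+1}+\kappa|\Delta_j|\big). \tag{13}
$$

By (3), $\Delta_j=-3\phi_j(\alpha_j+\kappa b_j)+4c_j\sin\phi_j$, so $|\Delta_j+3\phi_j\kappa b_j|\le7L\theta V_j$. As $3\phi_j\kappa\le1$, it follows that
$$
\begin{aligned}
3\phi_j\kappa|b_j|&\le|b_j|-|b_{j+1}|+7L\theta V_j,\\
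|\Delta_j|&\le|b_j|-|b_{j+1}|+14L\theta V_j .
\end{aligned} \tag{14}
$$

The coast before the first firing gives $|b_1|\le C\|x_0\|$ and $V_1^-\le\max\{|a_0|,|e_0|\}+C\kappa\|x_0\|$. Let $D_l=\sum_{j\le l}|\Delta_j|$. Summing (12), (13) and (14) in turn yields
$$
\sum_{j\le l+1}\tau_j\le V_1^-+\kappa D_l,\qquad
\sum_{j\le l}V_j\le C(V_1^-+\kappa D_l),\qquad
D_l\le C\|x_0\|+C\kappa D_l .
$$
For small $\kappa$, the last term can be absorbed on the left. Letting $l\to\infty$ and using (12) and (14) again, we get
$$
\sum_j\big(V_j+|\Delta_j|+\kappa|b_j|\big)\le C\|x_0\|, \tag{15}
$$
$$
\max\Big\{\sup_jV_j^-,\ \sum_j\tau_j\Big\}\le\max\{|a_0|,|e_0|\}+C\kappa\|x_0\| . \tag{16}
$$

We also need a tail estimate. By (15), some index $j_*\le\lceil\kappa^{-1/2}\rceil$ has $V_{j_*}\le C\sqrt\kappa\,\|x_0\|$. Summing (12) from this index gives
$$
\sum_{j>j_*}\tau_j\le V_{j_*}+\kappa\sum_j|\Delta_j|\le C\sqrt\kappa\,\|x_0\| .
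$$
Then (13) and (12) give
$$
\sum_{j>j_*}V_j^-\le C\sqrt\kappa\,\|x_0\| . \tag{17}
$$

<u>*Step 2:* Out-of-plane motion.</u> We have $|z_{j+1}|^2=|z_j|^2-\kappa(2-\kappa)v_j^2$, so $|z_j|\le|z_0|$. For $z_j\ne0$,
$$
|z_j|-|z_{j+1}|\ge\kappa\big(1-\tfrac\kappa2\big)\frac{v_j^2}{|z_j|}\ge\kappa\big(1-\tfrac\kappa2\big)\big(|z_j|-|\zeta_j|\big).
$$
Summation gives
$$
\kappa\sum_j\big(|z_j|-|\zeta_j|\big)\le(1+\kappa)|z_0| . \tag{18}
$$

At every firing, (7) implies
$$
|s_j+\eta\zeta_j|\le\delta|p_j|+\delta\eta|z_j| . \tag{19}
$$
Since $|s_j|\le V_j^-$ and $|p_j|\le2V_j^-$, this gives $|\zeta_j|\le\delta|z_j|+3V_j^-/\eta$. We use this bound for $j>j_*$, and $|\zeta_j|\le|z_0|$ for $j\le j_*$. Apply (18) to partial sums and recall that $\kappa/\eta=1/\delta$. With (17), we obtain
$$
\begin{aligned}
(1-\delta)\,\kappa\sum_j|z_j|&\le(1+\kappa+\kappa j_*)|z_0|+\frac3\delta\sum_{j>j_*}V_j^-\\
&\le|z_0|+C\sqrt\kappa\,\|x_0\| .
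\end{aligned} \tag{20}
$$

<u>*Step 3:* Fuel and decay.</u> By (19), the radial impulse satisfies
$$
2|s_j|\le2\delta|p_j|+4\delta\kappa|z_j|\le\frac{4\delta}{g_0}\tau_j+4\delta\kappa|z_j| . \tag{21}
$$
The normal impulse has size at most $\kappa|z_j|$. Also, $(1+4\delta)/(1-\delta)\le1+10\delta$ because $\delta\le1/2$. Thus (16) and (20) bound the sum of all impulses by
$$
\Big(1+\frac{4\delta}{g_0}\Big)\sum_j\tau_j+(1+4\delta)\kappa\sum_j|z_j|
\le\Big(1+\frac{10\delta}{g_0}\Big)J_\star(x_0)+C\sqrt\kappa\,\|x_0\| .
$$
Now $10\delta/g_0\le\varepsilon/2$ and $\|x_0\|\le2J_\star(x_0)+|b_0|$. Taking $C\sqrt\kappa\le\varepsilon/4$ gives the upper bound in C2 for the auxiliary system.

The gaps between firings are at most $L$. Hence (15) and (20) give $\sum_k\|x(k)\|\le C'\|x(0)\|$ for some $C'>1$, which may depend on $\kappa$. Every tail of an auxiliary solution is again an auxiliary solution. The sums $S_k=\sum_{l\ge k}\|x(l)\|$ therefore satisfy
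$$
S_{k+1}=S_k-\|x(k)\|\le(1-1/C')S_k .
$$
This proves the estimate in C1 for the auxiliary system.

<u>*Step 4:* Saturation.</u> Let $\|x_0\|\le R$, and take $\kappa$ so small that the right side of (16) is at most $2\|x_0\|$. At every firing of an auxiliary solution, (16) and (21) give
$$
\tfrac12|p_j|\le2R,\qquad 2|s_j|\le12\delta R\le\bar u,\qquad \kappa|v_j|\le\kappa R\le\bar u .
$$
At such a state, only the along-track component of (6) can saturate, and $\mathrm{sat}(-p_j/2)=-gp_j/2$ for some $g\in[g_0,1]$.

Suppose that a solution of the saturated system agrees with an auxiliary solution up to the state at instant $k$. Extend that segment as an auxiliary solution, with the same value of $\sigma$ at $k$. If $\sigma=1$, the bounds above apply there, so the true impulse at $k$ also has the auxiliary form. By induction, every saturated solution with $\|x_0\|\le R$ is an auxiliary solution. This proves C1 and C2.

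<u>*Step 5:* Firing instants.</u> A saturated firing has $\tau_j=\bar u$, and $\sum_j\tau_j\le2R$. So there are at most $2R/\bar u$ saturated firings. Put
$$
N=m^3\Big\lceil\frac{4R}{\varepsilon\bar u}\Big\rceil,
$$
and split a window of $N$ instants into blocks of length $m^3$. The blocks containing a saturated firing cover at most $\varepsilon N/2$ instants. In each other block, Lemma 2 bounds the fraction of nonzero impulses by $6/m\le\varepsilon/2$. This proves C3.

<u>*Step 6:* Disturbances.</u> We use the standard compactness argument for robustness [14]. Choose $k_*$ with $C_0\rho^{k_*}\le1/4$. We claim that there is $\nu>0$ such that, for every $r\in(0,R]$,
$$
\|x(0)\|\le r\ \text{ and }\ \sup_k\sqrt{w(k)^\top w(k)}\le\nu r\quad\Longrightarrow\quad\|x(k_*)\|\le r/2 .
$$

Otherwise, take counterexamples with $\nu\to0$ and divide each by its value of $r$. Along a subsequence, the switching choices before $k_*$ are the same, the scaled states converge, and $r\to r_\infty\in[0,R]$. Both inequalities in (4) are closed. The limit is therefore an undisturbed solution with saturation level $\bar u/r_\infty$, or with no saturation if $r_\infty=0$.

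After rescaling, Steps 3 and 4 show that the limit has norm at most $1/4$ at instant $k_*$. By construction that norm is at least $1/2$, which proves the claim.

Let $\lambda\le\lambda_0:=(\nu R)^2$. Applying the claim repeatedly gives
$$
\|x(lk_*)\|\le\max\{2^{-l}R,\ \sqrt\lambda/\nu\}.
$$
Between these instants, the right side of (1) has linear growth in $(x,w)$. This proves C4. $\square$

**Remark 2.** The design does not depend on the exact value of $T$. The proofs of Lemmas 1 and 2 still work if the sampling angle tends to $\theta$ along with the other parameters. The rest of the proof uses Assumption 1 only to bound finitely many numbers $1-\cos\phi_j$ from below. One pair $(K,M)$ can thus be chosen to satisfy C1–C4 for all sampling periods close enough to $T$, commensurate or not.

### 4.3 Discussion on Theorem 1 and lower bounds

#### 4.3.1 The price in time

Suppose that the initial state has only an along-track offset $b_0\ne0$. Then $J_\star=0$, although some fuel is needed, so the additive term in C2 cannot be dropped.

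Consider any control sequence with $J\le\varepsilon|b_0|$. It keeps $|a|$ and $|s|$ at most $\varepsilon|b_0|$. The quantity $b-4s$ changes by $-2u_x$ at an impulse and by $-3\theta a$ during one coasting period. Therefore
$$
|b(k)-b_0|\le(3k\theta+6)\,\varepsilon|b_0| .
$$
Halving the offset requires $k\theta\ge1/(6\varepsilon)-2$. Any controller satisfying C2 thus needs at least a number of orbits of order $1/\varepsilon$ from this state.

#### 4.3.2 The coupling term in the trigger

The in-plane and out-of-plane dynamics are independent, yet (7) contains the product $s\zeta$. The reason is that the two oscillations have the same frequency.

The closed orbits centered at the target fill the subspace $\mathcal E=\{a=0,\ b=4s\}$. We identify it with $\mathbb C^2$ through $(e,z)$, so that free motion is multiplication by a unit complex number.

**Proposition 1.** Suppose that all undisturbed solutions of (1), (4) starting near the origin converge to it. Then $x^\top Mx<0$ along the whole of some nonzero free orbit in $\mathcal E$.

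If, in addition, $M$ has no terms coupling in-plane and out-of-plane states, then $x^\top Mx<0$ on more than half of each orbit in one of the two families $\mathcal E\cap\{z=0\}$ and $\mathcal E\cap\{e=0\}$, the origin excepted.

*Proof.* On $\mathcal E$, write
$$
x^\top Mx=h(e,z)+\mathrm{Re}\,f(e,z),
$$
with $h$ Hermitian and $f$ a complex quadratic form. After a rotation through $\phi$, the value is $h+\mathrm{Re}(\exp(2i\phi)f)$.

Every complex quadratic form in two variables has a nonzero root. Along the orbit of a root of $f$, the trigger equals the constant $h$. This constant is negative, since otherwise coasting forever would be a solution.

Without coupling terms, $h=h_1|e|^2+h_2|z|^2$, so $h_1<0$ or $h_2<0$. On the corresponding family, the trigger is a sinusoid with negative mean. $\square$

A stabilizing trigger that fires only in short arcs of both families must therefore couple them. In (7), the unavoidable orbit is $e=-\eta z$. Statement C3 shows that the closed loop does not remain on it.

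#### 4.3.3 A lower bound for the LMI design

Theorem 1 of [1] sets $M=H^{-1}QH^{-\top}$ with $H$ invertible. Its conditions $\Phi_{0,0}\succeq0$ and $\Psi_{0\ell}\succeq0$ contain the principal blocks
$$
\begin{bmatrix}H+H^\top-W_0-E&-AH^\top\\ \ast&(1-\mu)W_0-Q\end{bmatrix}\succeq0,\qquad W_0\succeq Q. \tag{22}
$$
Here $\mu\in(0,1)$, the matrices $W_0$ and $Q$ are symmetric, and $E\succeq0$ is the disturbance term.

**Theorem 2.** Suppose that $M=H^{-1}QH^{-\top}$ satisfies (22), and that the radial and along-track rows of $K$ do not involve $r_z$ or $v_z$. Then there are arbitrarily small, purely out-of-plane initial states from which an undisturbed solution of (1), (4) has
$$
J>1.001\,J_\star(x(0)).
$$
The constant is the same for every $T$ and $\mu$.

*Proof.* <u>*Step 1:* The trigger fires on half of the orbit.</u> Put $P_0=H^{-1}W_0H^{-\top}$. Evaluating the first matrix of (22) on the vector $(H^{-\top}Ax,\ H^{-\top}x)$ gives
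$$
M\preceq(1-\mu)P_0-A^\top P_0A .
$$
Since $P_0\succeq M$, it follows that $(1+\mu)M\preceq P_0-A^\top P_0A$. The quadratic form on the right has zero mean over every closed orbit.

On the out-of-plane circle $|z|=1$, the trigger is thus a sinusoid of period $\pi$ with nonpositive mean. It is nonpositive on an arc of length $\pi/2$ modulo $\pi$. Let $I$ be this arc, shortened by $0.04$ at each end. We resolve ties by firing.

<u>*Step 2:* Efficient solutions follow the free phase.</u> Suppose that $J\le1.001|z(0)|$ for all sufficiently small out-of-plane states. These solutions remain out of plane. They satisfy $|z(k)|\le1.001|z(0)|$, so no saturation occurs near the origin. By scaling, we may take $z(0)=\exp(it)$.

Write $u_k$ for the normal impulse, and put
$$
t_k=t+k\theta,\qquad \hat z_k=z(k)\exp(-it_k).
$$
Then $\hat z_{k+1}=\hat z_k+u_k\exp(-it_k)$. This is a polygonal path from $1$ to $0$ of length at most $1.001$. In particular $\sum_ku_k\cos t_k=-1$, so
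$$
\sum_k|u_k|\,(1-|\cos t_k|)\le10^{-3}. \tag{23}
$$
The path lies in the ellipse $|\hat z|+|\hat z-1|\le1.001$. Hence $|\hat z_k|\le1.001$ and $|\mathrm{Im}\,\hat z_k|\le0.023$.

The impulse at a firing has size $G|z|\,|\sin(\arg z-t_*)|$ for some fixed $G$ and $t_*$. Convergence requires $G>0$. For $0\le k<\lceil0.4/G\rceil$, we have $|\hat z_k-1|\le1.001\,kG\le0.41$. Therefore
$$
\mathrm{Re}\,\hat z_k\ge0.59,\qquad |\arg\hat z_k|\le0.04 .
$$
Let $\mathrm{dist}$ denote distance modulo $\pi$. For these $k$, whenever $t_k\in I$ the law fires, and
$$
|u_k|\ge0.59\,G\sin\big((\mathrm{dist}(t_k,t_*)-0.04)_+\big).
$$

<u>*Step 3:* Averaging.</u> Insert this bound in (23) and average over $t\in[0,\pi)$. Each $t_k$ is uniformly distributed modulo $\pi$, so
$$
10^{-3}\ge\frac{0.59\cdot0.4}{\pi}\,\mathcal I,\qquad
\mathcal I=\int_I\sin\big((\mathrm{dist}(t,t_*)-0.04)_+\big)(1-|\cos t|)\,dt .
$$
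For $\beta,\gamma\ge0$, the set of $t\in I$ with $\mathrm{dist}(t,t_*)>\beta+0.04$ and $\mathrm{dist}(t,0)>\gamma$ has length at least $1.4-2\beta-2\gamma$. By Fubini's theorem,
$$
\begin{aligned}
\mathcal I&\ge\iint_{\beta,\gamma\ge0,\ \beta+\gamma\le0.7}2(0.7-\beta-\gamma)\cos\beta\,\sin\gamma\,d\beta\,d\gamma\\
&=2(1-\cos0.7)-0.7\sin0.7>0.019 .
\end{aligned}
$$
This gives $10^{-3}>1.4\cdot10^{-3}$, a contradiction. $\square$

**Remark 3.** The constant $1.001$ is not optimized. Its role is to exclude convergence to the optimum under any tuning. The assumption on $K$ is natural, because the LMIs and objectives of [1] are convex and invariant under the reflection $(r_z,v_z,u_z)\mapsto-(r_z,v_z,u_z)$. Averaging a solution with its mirror image gives a decoupled solution with the same objective value. The gain (6) is also decoupled, so the difference between Theorems 1 and 2 comes from the restriction that (22) places on the trigger.

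## 5 Numerical application

We evaluate (5) and C2 for the three initial states of [1], with $n=0.0011$ rad/s, $T=10$ s and $\bar u=0.2$ m/s. Assumption 1 holds because $\theta=0.011$ is rational. All three states have norm below $R=1$ m/s. The entries below are in m/s. They come from the formulas, not from simulation.

| Case | $\lvert a\rvert$ | $\lvert e\rvert$ | $\lvert z\rvert$ | $J_\star$ | Bound C2 with $\varepsilon=0.01$ |
|---|---|---|---|---|---|
| 1 | 0.246 | 0.155 | 0.186 | 0.432 | 0.439 |
| 2 | 0.010 | 0.077 | 0.215 | 0.292 | 0.297 |
| 3 | 0.216 | 0.206 | 0.212 | 0.428 | 0.435 |

For the same $\varepsilon$, statement C3 limits nonzero impulses to 1% of the instants in each window of length $N$.

The linear-model simulations of [1] report 2.937, 2.527 and 2.427 m/s. Those runs include disturbance rejection and last 40 minutes, so the comparison is not like for like. The table gives what the same controller structure achieves without disturbances when time is unrestricted.

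## 6 Conclusions

For the undisturbed HCW model with incommensurate sampling, one saturated linear gain and one quadratic trigger can approach the minimum fuel on any bounded set of initial states. The fraction of firing instants can be made arbitrarily small at the same time. The closed loop is exponentially stable and tolerates small disturbances. With a decoupled gain, the LMI conditions of [1] cannot reach this limit.

The result has three limitations. The thresholds for $\delta$ and $\kappa$ come from compactness arguments and are not explicit. The fuel and firing bounds do not cover persistent disturbances. Finally, a small firing fraction is not a small total count, since (6) needs at least of order $1/\kappa$ firings to halve the out-of-plane amplitude. We do not know whether this structure can approach the minimum fuel with a bounded number of firings for each halving of the state.
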